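\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\amax}{\bar a}
\newcommand{\bmin}{\underline b}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Continuous-Time Limits of Nested Risk Measures\\
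on Quasi-Left-Continuous Filtrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compose a fixed law invariant coherent risk measure, other than the expectation, along a partition of a finite time interval, and we refine the partition without any rescaling. On every nontrivial quasi-left-continuous filtration, we prove that the risk of a bounded cost converges to an explicit time-consistent limit, after the cost is lowered on events of vanishing probability. The dual set of the limit permits arbitrary continuous changes of the density and restricts its relative jumps by a convex subset of the plane. Examples show that neither the exceptional events nor quasi-left-continuity can be omitted. The limit is locally continuous with respect to bounded convergence in probability if and only if all martingales have finite variation and the one-step measure is dominated by an Average Value at Risk. If the limit is continuous, no exceptional events are needed. We apply the results to real L\'evy processes.
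\end{abstract}

\section{Introduction}

This paper concerns the behavior of nested risk measures when the time between consecutive evaluations tends to zero. The one-step risk measure is kept fixed, and the information need not come from a Markov model.

Coherent measures of risk were introduced in \cite{ADEH}, and the law invariant ones were described in \cite{Kusuoka,JST}. In discrete time, time consistency is obtained by composing one-step conditional measures \cite{RSb,R2010,CK}. Such compositions rarely depend on the distribution of the final cost alone \cite{KS}. Nevertheless, compositions of law invariant measures have an axiomatic basis. Under regularity conditions, they are exactly the time-consistent measures that depend on a cost through its iterated conditional distributions \cite{BPS}.

The passage to continuous time usually involves a rescaling of the one-step measure. For random walks approximating Brownian motion, \cite{Stadje} shows that unscaled compositions typically blow up, while rescaled ones lead to backward stochastic differential equations. In a related vein, if all martingales are continuous, the only time-consistent coherent measure dominating the Average Value at Risk is the worst case measure \cite{Delbaen}; see also \cite{FLRZ}. Limits of compositions in Brownian--Poisson and collective risk models are obtained in \cite{KM} by means of partial differential equations. Rescaled spectral measures for jump processes are treated in \cite{MPS}, and compositions with optimal transport penalties in \cite{FKN}.

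Dentcheva and Ruszczy\'nski \cite{DR} found that a finite Markov chain requires no rescaling. When the dual set of the one-step measure is semi-differentiable, their discrete-time evaluations converge to the solution of a nonlinear backward Kolmogorov equation. They computed the semi-derivatives, called \emph{risk multigenerators}, for the Average Value at Risk and the first-order mean--semideviation. Equations of this type are studied further in \cite{Nendel}.

We ask which property of a chain is responsible for this behavior, and what the same scheme does when that property is absent. We consider bounded costs, a law invariant coherent one-step measure other than the expectation, and a nontrivial quasi-left-continuous filtration. We prove that the scheme then always has a limit, in the sense of epi-convergence: the values converge once the cost is lowered on suitable events of vanishing probability, and no bounded modification on such events yields less. The values at a fixed cost may diverge, even in the filtration of a Brownian motion and a Poisson process. We then show that the limit is locally continuous with respect to bounded convergence in probability exactly when two conditions hold. The one-step measure must be dominated by an Average Value at Risk, and the filtration must be a \emph{jumping filtration} in the sense of Jacod and Skorohod \cite{JSk}. To our knowledge, neither the general limit theorem nor this converse has been available.

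The key step is to study the dual sets of the compositions. A bounded density martingale changes little in a short interval, except on an event of small conditional probability. Whether such a change is allowed by a law invariant measure depends, asymptotically, only on its largest and smallest values. The allowed pairs form a convex set in the plane, which we call the \emph{ratio set}. The two multigenerators computed in \cite{DR} have this form, and they suggested our construction. The remaining tools, such as discrete approximation of compensators and regularization by infimal convolution, are classical.

Section \ref{s:prelim} introduces the filtration and the nested measures, and section \ref{s:dual} their dual representation and the ratio set. In section \ref{s:sets}, we prove convergence of the dual sets. Section \ref{s:limit} contains the limit theorem and two examples that delimit it. Section \ref{s:jumping} characterizes local continuity and strict monotonicity of the limit, and gives conditions for ordinary convergence. Section \ref{s:Levy} treats L\'evy processes.

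\section{Preliminaries}
\label{s:prelim}

\subsection{The Filtration}

Let $(\varOmega,\Fc,P)$ be a probability space with a complete and right-continuous filtration $\{\Fc_t\}_{0\le t\le T}$. We assume that $\Fc_0$ is trivial and that $\Fc=\Fc_T$ is not. Martingales are right-continuous with left limits, and stopping times take values in $[0,T]\cup\{\infty\}$. A \emph{density} is a random variable $L\ge0$ with $\E L=1$; we write $L_t=\E[L\,|\,\Fc_t]$. We refer to \cite{JSh} for stochastic calculus. The following assumption is in force everywhere except in Example \ref{e:qlc}.

\begin{assumption}
\label{a:qlc}
The filtration is quasi-left-continuous, that is, $\Fc_\tau=\Fc_{\tau-}$ for every predictable time $\tau$.
\end{assumption}

It holds for the natural filtrations of L\'evy processes, Feller processes, and nonexplosive Markov chains. It implies that martingales jump only at totally inaccessible times. Hence the compensators of their jump measures, and their brackets $\langle M\rangle$, are continuous in time.

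For a partition $\pi=\{0=t_0<\dots<t_m=T\}$ with mesh $|\pi|$, we write $\E_i=\E[\,\cdot\,|\,\Fc_{t_i}]$ and $\Delta_ih=h_{t_{i+1}}-h_{t_i}$. Suppose $h$ is continuous and adapted, $h_0=0$, and the total variation of $h$ is square integrable. Orthogonality of martingale differences and dominated convergence yield
\begin{equation}
\label{laplacian}
\E\Big(h_T-\sum_i\E_i\Delta_ih\Big)^2\le\sum_i\E(\Delta_ih)^2\to0,\quad\text{as }|\pi|\to0.
\end{equation}

\subsection{Nested Measures of Risk}

Random variables represent costs. Let $\sigma$ be a law invariant coherent risk measure on $\Lc_\infty(0,1)$; thus $\sigma$ is monotone and sublinear, and $\sigma(Y+c)=\sigma(Y)+c$ for $c\in\R$. We regard it as a function of a distribution with bounded support. \emph{Throughout the paper, $\sigma$ is different from the expectation.}

\begin{definition}
For $Z\in\Lc_\infty(\Fc)$ and a partition $\pi$, let $V_m=Z$ and
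\[
V_i=\sigma\big(\text{\rm law of }V_{i+1}\text{ \rm given }\Fc_{t_i}\big),\quad i=m-1,\dots,0.
\]
The \emph{nested risk} of $Z$ is $\varrho^\pi(Z)=V_0$.
\end{definition}

For a finite Markov chain and a cost depending on its final state, this is the scheme of \cite[sec.~9]{DR}, with the same transition risk mapping at all times and states.

\section{Dual Representation and the Ratio Set}
\label{s:dual}

Let $q_Y$ denote the quantile function of $Y$. We write $\zeta\in\Ac$ if $\zeta\ge0$, $\E\zeta=1$, and $\int_0^1q_\zeta q_Y\le\sigma(Y)$ for all bounded $Y$. This is a property of the law of $\zeta$. By \cite{Kusuoka,JST} (see also \cite[sec.~4.5]{FS}),
\begin{equation}
\label{kusuoka}
\sigma(Y)=\sup_{\zeta\in\Ac}\int_0^1q_\zeta(u)\,q_Y(u)\,du.
\end{equation}
The integral is convex in $\zeta$ and nondecreasing in the convex order. Therefore, $\Ac$ is closed under convex combinations of random variables, and it contains every variable dominated by one of its elements in the convex order. In particular, $1\in\Ac$.

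Let $\Qc^\pi$ be the set of products $L=\zeta_0\cdots\zeta_{m-1}$, in which $\zeta_i$ is $\Fc_{t_{i+1}}$-measurable and its conditional law given $\Fc_{t_i}$ belongs to $\Ac$ almost surely. We recall a standard fact.

\begin{lemma}
\label{l:dual}
The set $\Qc^\pi$ is convex, and $\varrho^\pi(Z)=\sup_{L\in\Qc^\pi}\E[LZ]$.
\end{lemma}
\begin{proof}
A convex combination of two products is a product whose $i$th factor is a convex combination of their $i$th factors, with $\Fc_{t_i}$-measurable weights. This proves convexity. The Hardy--Littlewood inequality gives $\E_i[\zeta_iV_{i+1}]\le V_i$, and thus $\E[LZ]\le V_0$.

As $\Lc_1(0,1)$ is separable, the supremum in \eqref{kusuoka} may be restricted to a sequence of quantile functions. Let $q$ be the first of them that is $\varepsilon$-optimal for the conditional distribution function $\varPhi$ of $V_{i+1}$. Define $\zeta_i$ as the mean of $q$ over $[\varPhi(V_{i+1}-),\varPhi(V_{i+1})]$, or as the value of $q$ if this interval is a point. Its conditional law is that of a conditional expectation of $q$, so it belongs to $\Ac$. Moreover, $\E_i[\zeta_iV_{i+1}]\ge V_i-\varepsilon$. Hence $\E[LZ]\ge V_0-m\varepsilon$.
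\end{proof}

\begin{definition}
The \emph{ratio set} $\Cc$ of $\sigma$ is the closure in $\R^2$ of
\[
\Cc^\circ=\big\{(a,b):\ \essinf\zeta<b\le1\le a<\esssup\zeta\ \text{ for some }\zeta\in\Ac\big\}.
\]
We write $\amax=\sup\{a:(a,b)\in\Cc\}$ and $\bmin=\inf\{b:(a,b)\in\Cc\}$.
\end{definition}

Convex combinations of comonotone elements of $\Ac$ show that $\Cc^\circ$ and $\Cc$ are convex. Both sets are \emph{solid}: with $(a,b)$ they contain all $(a',b')$ such that $b\le b'\le1\le a'\le a$. Since $\sigma$ is not the expectation, $\Ac$ has a nonconstant element. We can thus fix $\delta\in(0,1)$ with
\begin{equation}
\label{delta}
(1+\delta,1-\delta)\in\Cc^\circ.
\end{equation}
Approximating a point of $\Cc$ from $\Cc^\circ$, mixing with the point \eqref{delta}, and using solidity, we obtain
\begin{equation}
\label{shrink}
\theta\,\Cc+(1-\theta)(1,1)\subset\Cc^\circ,\quad0\le\theta<1.
\end{equation}
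The number $\amax$ is the least common upper bound of the elements of $\Ac$. It is finite exactly when $\sigma$ is dominated by an Average Value at Risk of positive level. If $\amax=\infty$, then $\Cc=[1,\infty)\times[\bmin,1]$, because $\Cc$ is closed, convex, and solid.

The dual sets in the following examples are taken from \cite{RSa}.

\begin{example}
For the \emph{Average Value at Risk} at level $\alpha\in(0,1)$, the set $\Ac$ consists of the densities bounded by $1/\alpha$. Hence $\Cc=[1,1/\alpha]\times[0,1]$.
\end{example}

\begin{example}
Consider the \emph{mean--semideviation} $\E Y+\kappa\|(Y-\E Y)_+\|_p$, with $\kappa\in(0,1]$. The elements of $\Ac$ are $1+\varphi-\E\varphi$, where $\varphi\ge0$, $\|\varphi\|_q\le\kappa$, and $1/p+1/q=1$. For $p=1$ we obtain $\Cc=\{(a,b):b\le1\le a,\ a-b\le\kappa\}$. For $1<p<\infty$ we obtain $\Cc=[1,\infty)\times[1-\kappa,1]$.
\end{example}

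Near the constant density, a condition on the range suffices for membership in $\Ac$.

\begin{lemma}
\label{l:small}
For every compact set $\Dc\subset\Cc^\circ$, a number $\varepsilon>0$ exists with the following property. If $\E\zeta=1$, $\E|\zeta-1|\le\varepsilon$, and $b-\varepsilon\le\zeta\le a+\varepsilon$ for some $(a,b)\in\Dc$, then $\zeta\in\Ac$.
\end{lemma}
\begin{proof}
For $(a_0,b_0)\in\Dc$, choose $\zeta^*\in\Ac$ and $\gamma>0$ such that
\[
\E(\zeta^*-a_0-2\gamma)_+\ge\gamma,\qquad\E(b_0-2\gamma-\zeta^*)_+\ge\gamma.
\]
Suppose $\E\zeta=1$, $\E|\zeta-1|\le\gamma$, and $b_0-2\gamma\le\zeta\le a_0+2\gamma$. For $1\le x\le a_0+2\gamma$ we have $\E(\zeta-x)_+\le\gamma\le\E(\zeta^*-x)_+$, and for larger $x$ the left side vanishes. In the same way, $\E(x-\zeta)_+\le\E(x-\zeta^*)_+$ for $x\le1$. Thus $\zeta^*$ dominates $\zeta$ in the convex order, and $\zeta\in\Ac$. The assertion therefore holds with $\varepsilon=\gamma$ in the $\gamma$-neighborhood of $(a_0,b_0)$. Finitely many of these neighborhoods cover $\Dc$.
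\end{proof}

\section{Convergence of the Dual Sets}
\label{s:sets}

We can now describe the limit.

\begin{definition}
\label{d:limit}
The set $\Qc$ consists of the densities $L$, bounded and bounded away from zero, for which a predictable $\Cc$-valued process $(a_t,b_t)$ exists such that, almost surely,
\begin{equation}
\label{ratio}
b_t\le\frac{L_t}{L_{t-}}\le a_t\quad\text{for all }t\in(0,T].
\end{equation}
For $Z\in\Lc_\infty(\Fc)$, we set $\varrho(Z)=\sup_{L\in\Qc}\E[LZ]$.
\end{definition}

Condition \eqref{ratio} places no restriction on the continuous martingale part of $L$. If $L,L'\in\Qc$ and $\tau\le T$ is a stopping time, then $L_\tau L'/L'_\tau\in\Qc$. Owing to this stability, $\varrho$ is the initial element of the time-consistent coherent family $\varrho_t(Z)=\esssup_{L\in\Qc}\E[LZ\,|\,\Fc_t]/L_t$; see \cite{Delbaen}.

For a Markov chain, \eqref{ratio} means that the rates out of the current state are multiplied by factors from one interval $[b_t,a_t]$. For the Average Value at Risk and the first-order mean--semideviation, the resulting sets of rates are the multigenerators of \cite[Theorems 7.6 and 7.7]{DR}.

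In the next two proofs, $\Cc_K=\{(a,b)\in\Cc:a\le K^2\}$ and $R_t=L_t/L_{t-}$. The set $\Cc_K$ is compact, convex, and solid.

\begin{lemma}
\label{l:inner}
For every $L\in\Qc$, the $\Lc_1$-distance from $L$ to $\Qc^\pi$ tends to $0$ as $|\pi|\to0$.
\end{lemma}
\begin{proof}
Let $1/K\le L\le K$. By solidity, we may take $(a_t,b_t)\in\Cc_K$ in \eqref{ratio}. For $\theta\in(0,1)$, replacing $L$ by $\theta L+1-\theta$ multiplies $R_t-1$ by a positive factor not exceeding $\theta'=\theta K/(\theta K+1-\theta)<1$. As $\theta$ may be arbitrarily close to $1$, it is enough to consider the case when $(a_t,b_t)$ takes values in $\Dc=\theta'\Cc_K+(1-\theta')(1,1)$. By \eqref{shrink}, this is a compact convex subset of $\Cc^\circ$. Take $\varepsilon$ from Lemma \ref{l:small}, put $\eta=\varepsilon/4$, and fix $\gamma>0$.

We first replace $(a,b)$ by a continuous process. The formula
\[
\mu(\varGamma)=\E\sum_t\1_\varGamma(t)\1_{\{|R_t-1|>\eta\}}
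\]
defines a finite measure on the predictable $\sigma$-algebra, because $L$ is square integrable. Bounded continuous adapted processes are dense in $\Lc_1(\mu)$, by the monotone class theorem. After projection on $\Dc$, we obtain a continuous adapted $\Dc$-valued process $(\tilde a,\tilde b)$ with $\mu\{|\tilde a-a|+|\tilde b-b|>\eta\}\le\gamma$. Since $\tilde b\le1\le\tilde a$, outside an event of probability at most $\gamma$ we have
\begin{equation}
\label{tube}
\tilde b_t-\eta\le R_t\le\tilde a_t+\eta\quad\text{for all }t.
\end{equation}
Define
\[
r_i=L_{t_{i+1}}/L_{t_i},\qquad J_i=[\tilde b_{t_i}-2\eta,\ \tilde a_{t_i}+2\eta],\qquad B^\pi=\{r_i\notin J_i\text{ for some }i\}.
\]
If intervals of partitions shrink to a point $t$, the corresponding ratios can accumulate only at $1$ or at $R_t$. By compactness of $[0,T]$, a path satisfying \eqref{tube} lies outside $B^\pi$ for all sufficiently fine $\pi$. Consequently, $\limsup_{|\pi|\to0}P(B^\pi)\le\gamma$.

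Let $\tilde r_i$ be the projection of $r_i$ on $J_i$, let $e_i=\E_i|r_i-1|$, and set
\[
\zeta_i=1+\1_{\{e_i\le\eta\}}\big(\tilde r_i-\E_i\tilde r_i\big).
\]
We have $|\tilde r_i-1|\le|r_i-1|$. Hence $\E_i\zeta_i=1$, $\E_i|\zeta_i-1|\le2\eta$, and $\tilde b_{t_i}-3\eta\le\zeta_i\le\tilde a_{t_i}+3\eta$. By Lemma \ref{l:small}, $L^\pi=\prod_i\zeta_i$ belongs to $\Qc^\pi$. The identity $L^\pi-L=\sum_iL_{t_i}(\zeta_i-r_i)\prod_{j>i}\zeta_j$, together with $\E_ir_i=1$, gives
\begin{equation}
\label{two-sums}
\E|L^\pi-L|\le K\sum_i\E|\zeta_i-r_i|\le2K\sum_i\E|\tilde r_i-r_i|+K\sum_i\E\big[e_i\1_{\{e_i>\eta\}}\big].
\end{equation}
If $r_i\notin J_i$, then $|r_i-1|>2\eta$. Therefore,
\[
\sum_i|\tilde r_i-r_i|\le\1_{B^\pi}\frac{K^2}{2\eta}\sum_i(\Delta_iL)^2.
\]
By Burkholder's inequality, the last sum is bounded in $\Lc_2$ by a constant depending only on $K$. The first sum on the right side of \eqref{two-sums} thus has upper limit at most $c\sqrt\gamma$, with $c$ independent of $\gamma$. For the second sum, we use $e_i^2\le K^2\E_i\Delta_i\langle L\rangle$ and obtain
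\[
\sum_i\E\big[e_i\1_{\{e_i>\eta\}}\big]\le\eta^{-3}\sum_i\E e_i^4\le\eta^{-3}K^4\sum_i\E\big(\Delta_i\langle L\rangle\big)^2.
\]
This tends to $0$ by \eqref{laplacian}, because $\langle L\rangle$ is continuous and square integrable. Letting $\gamma\downarrow0$ completes the proof.
\end{proof}

In the opposite direction, the densities need only converge weakly, so their jumps cannot be followed path by path. We test them against costs paid at the jumps of their limit.

\begin{lemma}
\label{l:outer}
Suppose $|\pi_n|\to0$, $L^n\in\Qc^{\pi_n}$, $1/K\le L^n\le K$, and $L^n\to L$ weakly in $\Lc_2$. Then $L\in\Qc$.
\end{lemma}
\begin{proof}
The limit is a density with $1/K\le L\le K$. Let $\lambda$ be the compensator of $\sum_{s\le t}(R_s-1)^2$. It is continuous, and $\lambda_T\le K^2\langle L\rangle_T$ is square integrable. The random measure counting the points $(t,R_t)$ with $R_t\ne1$ has a compensator of the form $\nu_t(dx)\,d\lambda_t$, where $\nu$ is a predictable kernel on $[K^{-2},K^2]\setminus\{1\}$ with $\int(x-1)^2\nu_t(dx)\le1$; see \cite[sec.~II.1]{JSh}. Put
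\[
H(u,v)=\max_{(a,b)\in\Cc_K}(au-bv),\quad u,v\ge0.
\]

Fix a predictable set $\varGamma$ and a function $w=p\1_{(a',\infty)}-q\1_{(0,b')}$, where $p,q\ge0$ and $b'<1<a'$. Define
\[
U^\pm_t=\sum_{s\le t}\1_\varGamma(s)\,w_\pm(R_s),\qquad U=U^+-U^-,\qquad
h_t=\int_0^t\1_\varGamma(s)\,H\big(\nu_s(w_+),\nu_s(w_-)\big)\,d\lambda_s.
\]
Since $|w(x)|$ is at most a multiple of $(x-1)^2$, the processes $U^\pm$ are square integrable and the integrand of $h$ is bounded.

Let $\zeta_i$ be the factors of $L^n$, and let $a_i$ and $b_i$ be the upper and lower endpoints of the support of the conditional law of $\zeta_i$. The pair $(a_i,b_i)$ is $\Fc_{t_i}$-measurable and belongs to $\Cc_K$. Hence
\begin{align*}
\E_i[\zeta_i\Delta_iU]&\le\E_i\big[a_i\Delta_iU^+-b_i\Delta_iU^-\big]\\
&=\E_i\int_{t_i}^{t_{i+1}}\1_\varGamma(s)\big(a_i\nu_s(w_+)-b_i\nu_s(w_-)\big)\,d\lambda_s\le\E_i\Delta_ih.
\end{align*}
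Multiplying by $L^n_{t_i}$, summing, and taking expectations, we get $\E[L^nU_T]\le\E\big[L^n\sum_i\E_i\Delta_ih\big]$. By \eqref{laplacian} and weak convergence, $\E[LU_T]\le\E[Lh_T]$. Here $\E[LU_T]=\E\sum_sL_{s-}R_s(U_s-U_{s-})$ and $\E[Lh_T]=\E\int_0^TL_{s-}\,dh_s$. Therefore,
\[
\E\int_0^T\1_\varGamma(s)L_{s-}\Big[\int x\,w(x)\,\nu_s(dx)-H\big(\nu_s(w_+),\nu_s(w_-)\big)\Big]d\lambda_s\le0.
\]
As $\varGamma$ is arbitrary, the expression in brackets is nonpositive $dP\,d\lambda$-almost everywhere. One predictable null set serves for all rational $p,q,a',b'$, and then for all real $p,q\ge0$, by continuity. Outside this set,
\begin{equation}
\label{support}
a'u-b'v\le H(u,v),\quad\text{where }u=p\,\nu_t\big((a',\infty)\big),\ \ v=q\,\nu_t\big((0,b')\big).
\end{equation}

Define the predictable processes $a_t=\max(\{1\}\cup\supp\nu_t)$ and $b_t=\min(\{1\}\cup\supp\nu_t)$. Suppose $b_t<1<a_t$. For rational $a'\in(1,a_t)$ and $b'\in(b_t,1)$, both masses in \eqref{support} are positive, so $u,v\ge0$ are arbitrary. In the limit, $a_tu-b_tv\le H(u,v)$ for all $u,v\ge0$. By separation, some $(a,b)\in\Cc_K$ satisfies $a\ge a_t$ and $b\le b_t$. Solidity yields $(a_t,b_t)\in\Cc$. If $a_t=1$ or $b_t=1$, the same conclusion follows from \eqref{support} with $p=0$ or $q=0$, respectively, and from solidity.

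On the null set we redefine $(a_t,b_t)=(1,1)$. The predictable set $\{(t,x):x\notin[b_t,a_t]\}$ is null for the compensator. Thus it almost surely contains no point $(t,R_t)$, which is \eqref{ratio}.
\end{proof}

The bounds on $L^n$ can be arranged by truncation inside $\Qc^\pi$.

\begin{lemma}
\label{l:trunc}
For every $L\in\Qc^\pi$ and $K>1$, an element $L'\in\Qc^\pi$ exists such that $1/K\le L'\le2K$ and $P\{L'<(1-1/K)L\}\le1/K$.
\end{lemma}
\begin{proof}
Let $L=\prod_i\zeta_i$. Set $M_0=1$ and $M_{i+1}=M_i\zeta_i'$, where $\zeta_i'=1$ if $M_i\ge K$, and otherwise
\[
\zeta_i'=\min(\zeta_i,k_i)+\E_i(\zeta_i-k_i)_+,\qquad k_i=K/M_i\in(1,\infty].
\]
Given $\Fc_{t_i}$, both $\zeta_i'$ and $\zeta_i-\zeta_i'$ are nondecreasing functions of $\zeta_i$, and the latter has mean zero. Thus $\zeta_i$ dominates $\zeta_i'$ in the conditional convex order, and $M_m\in\Qc^\pi$. If $M_i<K$, then $M_{i+1}\le K+M_i$, so $M_m\le2K$. If in addition $\zeta_i>k_i$, then $M_{i+1}\ge K$ and $M$ stays constant afterwards. On $\{M_m<K\}$ we therefore have $\zeta_i'\ge\zeta_i$ for all $i$, and $M_m\ge L$. Since $P\{M_m\ge K\}\le1/K$, we can take $L'=(1-1/K)M_m+1/K$.
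\end{proof}

Together, these lemmas give convergence of the dual sets in the sense of Mosco.

\begin{theorem}
\label{t:mosco}
Let $|\pi_n|\to0$, and let $\overline\Qc$ be the closure of $\Qc$ in $\Lc_1$. Every element of $\overline\Qc$ is the $\Lc_1$-limit of a sequence $L^n\in\Qc^{\pi_n}$. Conversely, if $L^n\in\Qc^{\pi_n}$ converge weakly in $\Lc_1$, their limit belongs to $\overline\Qc$.
\end{theorem}
\begin{proof}
The first assertion follows from Lemma \ref{l:inner}. A weakly convergent sequence is uniformly integrable. Its truncations from Lemma \ref{l:trunc} satisfy
\[
\E|L^n-(L^n)'|=2\E\big(L^n-(L^n)'\big)_+\le\frac2K+2\sup_n\sup_{P(G)\le1/K}\E[L^n\1_G].
\]
The right side tends to $0$ as $K\to\infty$. For fixed $K$, a subsequence of $(L^n)'$ converges weakly in $\Lc_2$, and its limit is in $\Qc$ by Lemma \ref{l:outer}. The displayed bound passes to the weak limits.
\end{proof}

\section{The Continuous-Time Limit}
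\label{s:limit}

We are ready to prove the limit theorem.

\begin{theorem}
\label{t:limit}
Suppose the filtration is quasi-left-continuous, and $\sigma$ is law invariant, coherent, and different from the expectation. Let $|\pi_n|\to0$ and $Z\in\Lc_\infty(\Fc)$.
\begin{enumerate}
\item If $Z_n$ are uniformly bounded and converge to $Z$ in probability, then
\[
\liminf_{n\to\infty}\varrho^{\pi_n}(Z_n)\ge\varrho(Z).
\]
\item Events $G_n$ with $P(G_n)\to0$ exist such that the costs $Z_n$, equal to $\essinf Z$ on $G_n$ and to $Z$ elsewhere, satisfy $\varrho^{\pi_n}(Z_n)\to\varrho(Z)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $L\in\Qc$, Lemma \ref{l:inner} provides $L^n\in\Qc^{\pi_n}$ converging to $L$ in $\Lc_1$. Then $\varrho^{\pi_n}(Z_n)\ge\E[L^nZ_n]\to\E[LZ]$, which proves (i).

To prove (ii), we may assume that $\essinf Z=0$. For $k>0$, define
\[
s_n(k)=\min_{0\le Y\le Z}\big\{\varrho^{\pi_n}(Y)+k\,\E[Z-Y]\big\}.
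\]
The feasible set is convex and weak$^*$ compact. Lemma \ref{l:dual} and the minimax theorem show that the minimum is attained and that
\[
s_n(k)=\sup_{L\in\Qc^{\pi_n}}\E\big[\min(L,k)\,Z\big].
\]
For $L\in\Qc^{\pi_n}$, its truncation $L'$ from Lemma \ref{l:trunc} satisfies
\[
(1-1/K)\,\E\big[\min(L,k)\,Z\big]\le\E[L'Z]+k\|Z\|_\infty/K.
\]
Apply this to nearly optimal densities, and extract a weakly convergent subsequence of their truncations. Lemma \ref{l:outer} gives
\[
(1-1/K)\limsup_{n\to\infty}s_n(k)\le\varrho(Z)+k\|Z\|_\infty/K.
\]
Letting $K\to\infty$, we see that $\limsup_ns_n(k)\le\varrho(Z)$ for every $k$. Hence $\limsup_ns_n(k_n)\le\varrho(Z)$ for some sequence $k_n\to\infty$.

Let $Y_n$ be the corresponding minimizers, and let $G_n=\{Z-Y_n>k_n^{-1/2}\}$. As $k_n\E[Z-Y_n]\le s_n(k_n)\le\|Z\|_\infty$, we have $P(G_n)\to0$. Moreover, $Z_n\le Y_n+k_n^{-1/2}$, and so $\varrho^{\pi_n}(Z_n)\le s_n(k_n)+k_n^{-1/2}$. Together with (i), this proves (ii).
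\end{proof}

Statements (i) and (ii) determine $\varrho(Z)$ uniquely. They also allow us to decide when the limit is the worst case measure.

\begin{corollary}
We have $\varrho(Z)=\esssup Z$ for all $Z\in\Lc_\infty(\Fc)$ if and only if all martingales are continuous or $\Cc=[1,\infty)\times[0,1]$.
\end{corollary}
\begin{proof}
In these two cases, condition \eqref{ratio} is void. Otherwise, $\amax<\infty$ or $\bmin>0$, and a totally inaccessible time $S$ with $P\{S\le T\}>0$ exists. Stop $N_t=\1_{\{S\le t\}}$ and its continuous compensator $\varLambda$ when $\varLambda$ reaches a level $\varepsilon\in(0,1)$. Then $\E N_T=\E\varLambda_T>0$, and \eqref{ratio} gives
\[
\bmin\,\E[L\varLambda_T]\le\E[LN_T]\le\amax\,\E[L\varLambda_T],\quad L\in\Qc.
\]
If $\amax<\infty$, take $\varepsilon<1/\amax$ and $Z=N_T-\amax\varLambda_T$. Then $\varrho(Z)\le0$, although $Z>0$ on $\{N_T=1\}$. If $\bmin>0$, take $Z=\bmin\varLambda_T-N_T$. Again $\varrho(Z)\le0$, and $Z>0$ on $\{N_T=0,\ \varLambda_T>0\}$. This event is not null, for otherwise $\E\varLambda_T\le\varepsilon\E N_T$.
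\end{proof}

The events $G_n$ cannot be removed from Theorem \ref{t:limit}.

\begin{example}
\label{e:diverge}
Let $T=2$, let the filtration be generated by a Brownian motion $W$ and an independent Poisson process of rate $1$, and let $\sigma$ be the Average Value at Risk at level $1/2$. Denote by $\pi_n$ the uniform partition of mesh $2^{-n}$. We construct an indicator $Z$ for which $\varrho^{\pi_n}(Z)$ diverges.

Call a cell of $\pi_n$ in $(1,2]$ \emph{negative} if the increment of $W$ over its first half is negative. Let $Z^n$ indicate that a negative cell exists and that the Poisson process jumps in the second half of the first such cell.

Consider the evaluation of $Z^n$ along $\pi_n$, and put $\ell=2^{-n}$. Let $v_j$ be the value at the beginning of the $j$th cell, if no negative cell has occurred. The next value is $1$ with probability $(1-e^{-\ell/2})/2$, it is $v_{j+1}$ with probability $1/2$, and it is $0$ otherwise. Thus $1-v_j=e^{-\ell/2}(1-v_{j+1})$, and the value at time $1$ equals $1-e^{-1/2}$.

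Along $\pi_{n'}$ with $n'>n$, the decisive half-cell is a union of steps and is identified by the time it starts. Each factor $\zeta_i$ at most doubles the probability of a jump. The value of $Z^n$ at time $1$ is then at most $2^{-n}$.

For an interval $I$ of positive length, we have $\varrho(\1_{\{W_1\in I\}})=1$, because Brownian martingales are continuous. By Theorem \ref{t:limit}(i), the nested risk of this event tends to $1$. Starting from $n_0=1$, we can therefore choose alternately intervals $I_k\subset(k,k+1)$ and integers $n_k>n_{k-1}$, so that the events $B_k=\{W_1\in I_k\}$ satisfy
\[
0<P(B_k)\le2^{-k}\,2^{-2^{n_{k-1}+1}},\qquad\varrho^{\pi_{n_k}}(\1_{B_k})\ge1-1/k.
\]
Let $Z=\sum_{k\ge1}\1_{B_k}Z^{n_k}$. Every $L\in\Qc^{\pi_n}$ has $L_1\le2^{2^n}$. Consequently,
\[
\varrho^{\pi_{n_k}}(Z)\ge(1-1/k)(1-e^{-1/2}),\qquad\varrho^{\pi_{n_k+1}}(Z)\le2^{-n_1}+2^{-k}\le\tfrac14+2^{-k}.
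\]
Since $1-e^{-1/2}>1/4$, the sequence has no limit.
\end{example}

Without Assumption \ref{a:qlc}, there may be no limit even in the sense of Theorem \ref{t:limit}.

\begin{example}
\label{e:qlc}
Let $T=1$ and keep the same $\sigma$. Put $I_0=[0,1]$, and let $I_{k+1}$ be the second or the fourth fifth of $I_k$, according to independent fair coins. This choice is revealed when one tenth of $I_k$ has elapsed. An independent cost $Z\in\{0,1\}$, with $P\{Z=1\}=1/4$, is revealed at the common point of the closed intervals $I_k$. We use the augmented filtration generated by these announcements.

In the uniform partition with $5^k$ cells, $I_k$ is a cell, and it is known when it begins. The nested risk is $\sigma(Z)=1/2$. In the uniform partition with $2\cdot5^k$ cells, $Z$ is revealed in the first half of $I_k$ with probability $1/2$. The value at the midpoint of $I_k$ is $1$, $1/2$, or $0$, with probabilities $1/8$, $1/2$, and $3/8$. The nested risk is $5/8$. It is attained at a density with at most two nontrivial factors on each path, and hence bounded by $4$. A number satisfying (i) along the first sequence would be at most $1/2$, and one satisfying (ii) along the second would be at least $5/8$.
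\end{example}

\section{Jumping Filtrations}
\label{s:jumping}

We now determine when the limit retains the regularity it has for a Markov chain.

\begin{definition}
The measure $\varrho$ is \emph{continuous} on a $\sigma$-algebra $\mathcal G\subset\Fc$ if $\varrho(\1_{G_n})\to0$ whenever $G_n\in\mathcal G$ and $P(G_n)\to0$. It is \emph{continuous} if this holds for $\mathcal G=\Fc$. It is \emph{locally continuous} if it is continuous on each $\Fc_{\tau_k}$, for some stopping times $\tau_k\le T$ with $P\{\tau_k=T\}\to1$. It is \emph{strictly monotone} if $Z\le Z'$ and $P\{Z<Z'\}>0$ imply $\varrho(Z)<\varrho(Z')$.
\end{definition}

For a coherent measure, this notion of continuity is equivalent to continuity under bounded convergence in probability.

We call the filtration \emph{jumping} if all its martingales have finite variation. The name comes from the theorem of Jacod and Skorohod \cite{JSk}. It states that this happens if and only if stopping times $0=T_0\le T_1\le\cdots$, increasing to infinity, exist such that $\Fc_t$ and $\Fc_{T_n}$ coincide on $\{T_n\le t<T_{n+1}\}$. We need only the following variant for the quasi-left-continuous case, and we include its proof.

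\begin{lemma}
\label{l:clock}
The filtration fails to be jumping if and only if one of the following holds:
\begin{enumerate}
\item[{\rm(a)}] a nonconstant continuous martingale exists;
\item[{\rm(b)}] totally inaccessible times $S_1,S_2,\dots$ with disjoint graphs exist, of which infinitely many are finite with positive probability.
\end{enumerate}
In a jumping filtration, an adapted counting process $N$ exists, with $N_T<\infty$ and with a continuous compensator $\varLambda$, such that martingales jump only when $N$ does.
\end{lemma}
\begin{proof}
A martingale as in (a) has infinite variation with positive probability. In case (b), choose disjoint finite blocks of indices so that, with positive probability, for every $k$ the $k$th block contains at least $2^k$ finite times. Let $M^k$ be the compensated counting process of the $k$th block, stopped at its $2^k$th jump. Then $\E(M^k_T)^2\le2^k$, and $\sum_k2^{-k}M^k$ is a square integrable martingale. The sum of its jumps is infinite with positive probability.

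Suppose neither (a) nor (b) holds. Every countable union $\varGamma$ of graphs of totally inaccessible times then has an almost surely finite number $\#\varGamma$ of points. The class of these sets is closed under countable unions, so one of them minimizes $\E e^{-\#\varGamma}$. It contains the graph of every totally inaccessible time, up to a null set. Let $N$ be its counting process. Every martingale jumps only when $N$ does. Subtracting its compensated sum of jumps leaves a continuous local martingale, which is constant. Thus all martingales have finite variation.
\end{proof}

\begin{lemma}
\label{l:bounds}
Suppose the filtration is jumping and $\amax<\infty$. For every $L$ in $\Qc$ or in any of the sets $\Qc^\pi$,
\begin{equation}
\label{upper}
L_t\le\amax^{N_t}e^{\varLambda_t},\quad0\le t\le T.
\end{equation}
If $\bmin>0$, then every $L\in\Qc$ also satisfies $L\ge\bmin^{N_T}e^{-(\amax-1)\varLambda_T}$.
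\end{lemma}
\begin{proof}
The martingale $L_t-1$ is the compensated sum of its jumps. Between the jumps of $N$, we thus have $dL_t=L_{t-}\,d\varLambda_t-dA_t$, where the nondecreasing process $A$ is the compensator of $\int L_t\,dN_t$. By Gronwall's inequality, $L_t\le L_se^{\varLambda_t-\varLambda_s}$ whenever $s\le t$ and $N_s=N_t$.

If $L\in\Qc^\pi$ and $t_i<t\le t_{i+1}$, then $L_t=L_{t_i}\E[\zeta_i\,|\,\Fc_t]\le\amax L_{t_i}$. We use this bound on the steps containing a jump, and the previous one on the other steps. This gives \eqref{upper}.

If $L\in\Qc$, each jump multiplies $L_t$ by a factor in $[\bmin,\amax]$, and \eqref{upper} follows again. Moreover, $dA_t\le\amax L_{t-}\,d\varLambda_t$. Hence $dL_t\ge-(\amax-1)L_{t-}\,d\varLambda_t$ between the jumps, which yields the lower bound.
\end{proof}

The next theorem identifies the property of Markov chains asked about in the introduction.

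\begin{theorem}
\label{t:jumping}
Under the assumptions of Theorem \ref{t:limit}, with $\Fc$ nontrivial, the following statements are equivalent:
\begin{enumerate}
\item the filtration is jumping and $\amax<\infty$;
\item the measure $\varrho$ is locally continuous.
\end{enumerate}
Furthermore, $\varrho$ is strictly monotone if and only if {\rm(i)} holds and $\bmin>0$.
\end{theorem}
\begin{proof}
Suppose (i) holds, and define
\begin{equation}
\label{tau}
\tau_k=\min\big(T,\ \inf\{t:N_t+\varLambda_t\ge k\}\big).
\end{equation}
Then $P\{\tau_k=T\}\to1$. By \eqref{upper}, $\varrho(\1_G)\le\amax^{k+1}e^kP(G)$ for all $G\in\Fc_{\tau_k}$, which proves (ii). If $\bmin>0$, all elements of $\Qc$ dominate one positive random variable, by Lemma \ref{l:bounds}, and $\varrho$ is strictly monotone. If $\bmin=0$, choose $k$ so that $G=\{N_{\tau_k}\ge1\}$ is not null; this is possible because $\Fc$ is not trivial. For $b\in(0,1)$, the density $b^{N_{\tau_k}}e^{(1-b)\varLambda_{\tau_k}}$ belongs to $\Qc$ and is at most $be^k$ on $G$. Thus $\varrho(-\1_G)=0$, and $\varrho$ is not strictly monotone.

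Suppose now that (i) fails. We construct an event $D$ with $P(D)>0$, and positive local martingales $M^n$ starting from $1$, such that
\begin{equation}
\label{escape}
\big(M^n_T-\1_{D^c}\big)_+\to0\quad\text{in probability}.
\end{equation}
The ratios $M^n_t/M^n_{t-}$ will lie in $[1,a_n]$, where $(a_n,1)\in\Cc$. By Lemma \ref{l:clock}, three cases are to be considered.

In case (a), let $M$ be a nonconstant continuous martingale with $M_0=0$. Take $D=\{\langle M\rangle_T>0\}$ and $M^n=\exp(nM-n^2\langle M\rangle/2)$. Then $M^n_T\to0$ on $D$, and $M^n_T=1$ on $D^c$.

In case (b), let $D$ be the event that infinitely many $S_j$ are finite. Let $N^n$ count the times $S_j$ with $n<j\le j_n$, where the $j_n$ are so large that $N^n_T\to\infty$ in probability on $D$. With $\varLambda^n$ denoting its compensator and $\delta$ as in \eqref{delta}, take $M^n=(1+\delta)^{N^n}e^{-\delta\varLambda^n}$. On $D^c$ we eventually have $N^n=0$, and so $M^n_T\le1$. Moreover,
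\[
\sqrt{M^n_T}=\Big[(1+\delta/2)^{N^n_T}e^{-\delta\varLambda^n_T/2}\Big]\Big(\frac{\sqrt{1+\delta}}{1+\delta/2}\Big)^{N^n_T}.
\]
The factor in brackets is a stochastic exponential and has mean at most $1$. The other factor tends to $0$ in probability on $D$. This proves \eqref{escape}.

In the remaining case, the filtration is jumping and $\amax=\infty$. Let $S$ be the first jump time of $N$, and stop $N$ and $\varLambda$ at $S$. Take $D=\{\varLambda_T>0\}$, which is not null, and $M^n=n^Ne^{-(n-1)\varLambda}$. Then $M^n_T\to0$ on $D$. On $D^c$ we have $N_T=0$ almost surely, and $M^n_T=1$.

In each case, stop $M^n$ when it leaves $(1/K_n,K_n)$, with $K_n$ so large that this has probability at most $1/n$. The final values $L^n$ belong to $\Qc$ and satisfy \eqref{escape}. For suitable $\varepsilon_n\downarrow0$, the events $G_n=\{L^n>\1_{D^c}+\varepsilon_n\}$ have $P(G_n)\to0$, whereas
\begin{equation}
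\label{defect}
\varrho(\1_{G_n})\ge\E[L^n\1_{G_n}]\ge P(D)-\varepsilon_n.
\end{equation}
Thus $\varrho$ is not continuous.

Let $\tau\le T$ be a stopping time with $P\{\tau<T\}<P(D)$. We repeat the construction with $M$ stopped at $\tau$, or with the times $S_j$ and $S$ set to infinity whenever they exceed $\tau$. The new event $D$ contains the intersection of the old one with $\{\tau=T\}$, so it is not null. The new events $G_n$ belong to $\Fc_\tau$. Therefore, (ii) fails.

Finally, by Egorov's theorem, a subsequence of $L^n$ converges to $0$ uniformly on an event $G\subset D$ of positive probability. Then $\varrho(-\1_G)=0$, and $\varrho$ is not strictly monotone.
\end{proof}

By Theorem \ref{t:limit}(i), estimate \eqref{defect} is inherited by the discrete-time evaluations. If condition (i) of Theorem \ref{t:jumping} fails, there are events of arbitrarily small probability, each of which has nested risk above $P(D)/2$ along all sufficiently fine partitions. If it holds, we recover ordinary convergence, at least locally.

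\begin{theorem}
\label{t:pointwise}
Under the assumptions of Theorem \ref{t:limit}, suppose the filtration is jumping and $\amax<\infty$. Let $\tau_k$ be given by \eqref{tau}.
\begin{enumerate}
\item For every $k$ and every $Z\in\Lc_\infty(\Fc_{\tau_k})$, we have $\varrho^\pi(Z)\to\varrho(Z)$ as $|\pi|\to0$.
\item The measure $\varrho$ is continuous if and only if $\varrho(\1_{\{\tau_k<T\}})\to0$. A sufficient condition is $\E[\amax^{N_T}e^{\varLambda_T}]<\infty$.
\item If $\varrho$ is continuous, then $\varrho^\pi(Z)\to\varrho(Z)$ for every $Z\in\Lc_\infty(\Fc)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In a product $L\in\Qc^\pi$, replace $\zeta_i$ by $1$ on $\{\tau_k\le t_i\}$. The new product belongs to $\Qc^\pi$ and assigns the same expectation to every $Z\in\Lc_\infty(\Fc_{\tau_k})$. By \eqref{upper}, it is bounded by $\amax^{k+1}e^k$. Weak compactness and Theorem \ref{t:mosco} yield $\limsup_{|\pi|\to0}\varrho^\pi(Z)\le\varrho(Z)$. With Theorem \ref{t:limit}(i), this proves (i).

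The necessity in (ii) is evident. For any event $G$, we have $G\cap\{\tau_k=T\}\in\Fc_{\tau_k}$, and thus
\[
\varrho(\1_G)\le\amax^{k+1}e^kP(G)+\varrho(\1_{\{\tau_k<T\}}).
\]
This proves sufficiency. The last statement of (ii) follows from \eqref{upper}.

For (iii), we may assume that $0\le Z\le1$. Let $Z^k$ equal $Z$ on $\{\tau_k=T\}$ and $1$ elsewhere. By (i),
\[
\limsup_{|\pi|\to0}\varrho^\pi(Z)\le\varrho(Z^k)\le\varrho(Z)+\varrho(\1_{\{\tau_k<T\}}).
\]
It remains to let $k\to\infty$ and to apply Theorem \ref{t:limit}(i).
\end{proof}

The sufficient condition holds in the natural filtration of any marked point process with bounded total intensity. For these processes and $\amax<\infty$, the convergence established in \cite{DR} for finite chains extends to all bounded functionals of the path. With unbounded rates, the word ``locally'' in Theorem \ref{t:jumping} is needed.

\begin{example}
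Consider the chain on $\{0,1,2,\dots\}$ that starts from $0$ and moves from $x$ to each neighboring state at rate $2^x$. Its embedded random walk is recurrent. The chain is therefore nonexplosive, and its filtration is jumping. If the upward rates are multiplied by $1+\delta$, the expected numbers of visits to the states are uniformly bounded, and the expected lifetime is finite. Given the embedded walk, the lifetime is a convergent sum of independent exponential variables, so it is less than $T$ with some probability $c>0$. Applying this change of rates until the $n$th jump defines an element of $\Qc$. Hence $\varrho(\1_{\{N_T\ge n\}})\ge c$ for all $n$, and $\varrho$ is not continuous for any $\sigma$ under consideration.
\end{example}

\section{L\'evy Processes}
\label{s:Levy}

Let $X$ be a nondeterministic real L\'evy process with L\'evy measure $\varPi$, and let $\{\Fc_t\}$ be its augmented filtration. For regular functions of $X_T$, the outcome depends on the variation of the paths.

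\begin{theorem}
Let $\sigma$ be law invariant, coherent, and different from the expectation, and let $f:\R\to\R$ be bounded and Lipschitz continuous.
\begin{enumerate}
\item If $X$ has infinite variation, then $\varrho^\pi(f(X_T))\to\varrho(f(X_T))=\sup f$ as $|\pi|\to0$.
\item If $X$ has finite variation and $\amax<\infty$, then $\varrho^\pi(f(X_T))\to\varrho(f(X_T))$, and $\varrho(\1_{\{|X_T|>r\}})\to0$ as $r\to\infty$. In this case, $\varrho$ is continuous if and only if $\varPi$ is finite.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose the variation is infinite. Fix $x\in\R$, $c>0$, and $\varepsilon\in(0,T)$, and let $Y$ be the projection of $x-X_{T-\varepsilon}$ on $[-c,c]$. We change the probability on $(T-\varepsilon,T]$ so as to add the drift $Y/\varepsilon$. If $X$ has a Gaussian part, Girsanov's theorem achieves this with a continuous density process. Otherwise $\int_{|z|\le1}|z|\,\varPi(dz)=\infty$. We then choose $r>0$ so that $\beta=\varepsilon\int_{r<|z|\le1}|z|\,\varPi(dz)\ge c/\delta$, and we multiply the intensity of jumps of size $z$ by
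\[
1+\frac Y\beta\operatorname{sign}(z)\,\1_{\{r<|z|\le1\}}\in[1-\delta,1+\delta].
\]
In both cases the density process is a martingale, because the coefficients are bounded and the affected jumps have finite intensity. By \eqref{delta} and stopping, its final value belongs to $\overline\Qc$.

Under the new probability, $X_{T-\varepsilon}$ has its original law. The variable $X_T-X_{T-\varepsilon}-Y$ is the sum of a drift of order $\varepsilon$, a martingale increment with variance of order $\varepsilon$, and jumps larger than $1$, which occur with probability of order $\varepsilon$. Letting $\varepsilon\downarrow0$ and then $c\to\infty$, we obtain $\varrho(f(X_T))\ge f(x)$. Since $\varrho^\pi(f(X_T))\le\sup f$, statement (i) follows from Theorem \ref{t:limit}(i).

Suppose now that $X_t=dt+\sum_{s\le t}(X_s-X_{s-})$ for a constant $d$, and that $\amax<\infty$. The increments are independent of the past, and $\zeta_i\le\amax$. For every Borel function $g\ge0$ with $g(0)=0$, we thus have
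\begin{equation}
\label{levy}
\E\Big[L\sum_{s\le T}g(X_s-X_{s-})\Big]\le\amax\,T\int g\,d\varPi,\quad L\in\Qc^\pi.
\end{equation}
By Lemma \ref{l:inner} and Fatou's lemma, this also holds for $L\in\Qc$. The choice $g(z)=\min(|z|/r,1)$ shows that $\varrho(\1_{\{|X_T-dT|>r\}})\to0$.

If $\varPi$ is infinite, case (b) of Lemma \ref{l:clock} occurs, and $\varrho$ is not continuous by Theorem \ref{t:jumping}. If $\varPi$ is finite, the martingale representation theorem \cite[sec.~III.4]{JSh} shows that the filtration is jumping, with $N$ the Poisson process counting the jumps of $X$. Theorem \ref{t:pointwise} then gives continuity, and convergence for all bounded costs.

In general, let $X^r$ be obtained from $X$ by deleting the jumps of absolute size at most $r$. The value $\varrho^\pi(f(X^r_T))$ is the same in the filtration of $X^r$ as in that of $X$, and so it converges to the corresponding limit for $X^r$. Martingales of $X^r$ remain martingales in the larger filtration, because $X-X^r$ is independent of $X^r$. This limit is therefore at most $\varrho(f(X^r_T))$, and equality follows from Theorem \ref{t:limit}(i). By \eqref{levy}, replacing $X_T$ by $X^r_T$ changes $\varrho^\pi$ and $\varrho$ by at most
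\[
\operatorname{Lip}(f)\,\amax\,T\int_{|z|\le r}|z|\,\varPi(dz),
\]
uniformly in $\pi$. Letting $r\downarrow0$ completes the proof.
\end{proof}

\end{document}
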